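# Why does the critical kernel beat early stopping? A short proof by rotating the samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fitting random labels is usually expected to spoil generalization. Boncoraglio and Zdeborová recently showed that it need not do so for kernel gradient flow in the Rules-and-Facts model. They derived exact learning curves, located the boundary beyond which early stopping helps, and showed that the interpolator on this boundary is optimal across kernels and training times. How much probability theory does this result require? We give a short proof of all three statements by conditioning on the rule and the labels, with the inputs left random. A rotational symmetry then writes the training predictions as a fixed combination of the labels and two Gaussian vectors, so the errors follow from the law of large numbers. No central limit theorem or estimate on eigenvectors is needed. The proof keeps the original assumptions, covers both original extensions, and also applies to the converged predictor at finite sample size.

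## 1 Introduction

When some training labels are pure noise, one expects the best classifier to appear before the noise has been fitted. Boncoraglio and Zdeborová (2026), hereafter BZ, determine when this is true for dot-product kernels trained by gradient flow on a proportional number of samples. Their answer depends on a single angle, which compares the linear part of the kernel with its higher-order part.

Most of their proof is spent on the learning curves. They fix the inputs and average over the rule, which makes the labels dependent. They then need the arcsine formula for the label covariance, concentration of quadratic forms in these labels, and control of individual entries of matrix functions. Gaussian training margins come from a conditional central limit theorem combined with the theorems of Nualart and Peccati (2005) and Peccati and Tudor (2005). A decorrelation argument finally passes from one margin to all of them.

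Can these steps be avoided? They can, by conditioning the other way. Once the rule, its values on the samples and the labels are fixed, the rest of the data is a Gaussian matrix whose law is invariant under rotations of sample space.

**Main theoretical result.** We reprove the learning curves, the stopping boundary and the optimality of the critical interpolator (Theorems 1–3). The central step is the representation

$$
\text{training predictions}\;\simeq\;V\,y+U\,g+\sqrt{Q-U^2}\;\zeta . \tag{1}
$$

Here $y$ holds the labels, $g$ holds the Gaussian values of the rule, $\zeta$ is independent Gaussian noise, and $U,V,Q$ are explicit constants. The right side has independent coordinates, and none of the steps listed above is used to obtain it.

Two other computations also disappear. BZ remove the constant part of the kernel through estimates on a differential equation, which we replace by one approximate inversion. They treat test inputs by a second Taylor expansion, whereas we read them off a block of the kernel matrix. The only random-matrix results we import for Theorems 1–3 are the Marchenko–Pastur law and the boundedness of the largest eigenvalue.

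### Related work

**The model and its phase diagram.** The model and its critical angle come from Farné et al. (2026). Theorems 1–3 are due to BZ, apart from the case $\tau=\infty$ of Theorem 1, and we know of no proof other than theirs. Appendix C keeps their three deterministic ideas: a monotonicity comparison, dominance of the slowest modes, and Cauchy–Schwarz. It merges the first two into one formula, which removes their small-time expansions and their separate treatment of the initialization.

**Early stopping for least squares.** We use the spectral-filter description of gradient flow, as in Ali et al. (2019). For squared error, Sonthalia et al. (2024) and Stark and Steinberger (2025) show that early stopping does not help once the ridge reaches its optimal value.

**Kernel linearization.** Lemma 1 and its proof by a fourth-power trace are due to El Karoui (2010). We include the short Gaussian case. Sahraee-Ardakan et al. (2022) use this linearization to compare kernel and linear predictors on test points. Lemma 3 adapts the classical passage from resolvents to continuous functions (Reed and Simon, 1980, Section VIII.7).

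**Rotational invariance.** Splitting a Gaussian design along the signal is standard for single-index models (Thrampoulidis et al., 2015; Plan and Vershynin, 2016). It is also known that the part of an estimator orthogonal to the signal is uniformly oriented, and hence nearly Gaussian. See Paul's observation in Johnstone (2006), and Zhao et al. (2020, Lemma 2.1). Bellec (2020, Section 9) rotates sample space in linear regression. Our contribution is to apply these devices to the training predictions, using the rotations that fix both $g$ and $y$.

## 2 Data & gradient flow

**Rules and facts.** Let $z^1,\dots,z^n,w_\star$ be independent $\mathcal N(0,I_d)$ vectors, and take the inputs $x^\mu=\sqrt d\,z^\mu/\|z^\mu\|$. Each index independently joins the set $\mathcal I$ of facts with probability $\varepsilon\in(0,1)$. The label $y^\mu$ of a fact is an independent fair sign. Every other label is $\operatorname{sign}(w_\star^\top x^\mu)$.

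The *generalization error* of a predictor $f$ is the probability, over a fresh input $x$, that $\operatorname{sign}f(x)\ne\operatorname{sign}(w_\star^\top x)$. Its *memorization error* is the fraction of $\mu\in\mathcal I$ with $\operatorname{sign}f(x^\mu)\ne y^\mu$.

**Kernel and dynamics.** Fix a function $\sigma$ that is $C^3$ near zero, is finite at one, and makes $\sigma(x^\top x'/d)$ a positive-semidefinite kernel. Assume

$$
\sigma(0)\ge0,\qquad \mu_1^2:=\sigma'(0)>0,\qquad \mu_\star^2:=\sigma(1)-\sigma(0)-\sigma'(0)>0 .
$$

With $K_{\mu\nu}=\sigma(x^{\mu\top}x^\nu/d)$ and a ridge $\lambda\ge0$, the predictor and its flow are

$$
f_t(x)=\sum_\mu a_{t\mu}\,\sigma(x^{\mu\top}x/d),\qquad \dot{\mathbf a}_t=y-(K+\lambda I)\mathbf a_t .
$$

The initialization $\mathbf a_0\sim\mathcal N(0,\Delta_0I_n)$ is independent of the data, and $\Delta_0\ge0$.

**Reduced variables.** We let $n,d\to\infty$ with $n/d\to\alpha\in(0,\infty)$. Following BZ, set

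$$
\tau=\mu_1^2t,\qquad \delta_0=\mu_1^4\Delta_0,\qquad b=\frac{\mu_\star^2}{\mu_1^2}=\cot^2\gamma,\qquad \beta=b+\frac{\lambda}{\mu_1^2},
$$

$$
a=(1-\varepsilon)\sqrt{2/\pi},\qquad b_{\rm c}=\frac{1-a^2}{a^2}=\cot^2\gamma_{\rm c},
$$

with $\gamma,\gamma_{\rm c}\in(0,\pi/2)$. Brackets $\langle\cdot\rangle$ denote averages in $s$ under the Marchenko–Pastur law $\rho$. This law has mass $(1-1/\alpha)_+$ at zero and density $\sqrt{(s_+-s)(s-s_-)}/(2\pi\alpha s)$ between $s_\pm=(1\pm\sqrt\alpha)^2$.

## 3 Learning curves and the stopping boundary

For $\tau\in(0,\infty]$, define the filters

$$
r(s)=e^{-\tau(s+\beta)},\qquad A=\frac{1-r}{s+\beta},\qquad h=(s+b)A,\qquad j=(s+b)r,
$$

with $r=0$ at $\tau=\infty$. The filter called $F_\tau$ by BZ is $sA$. The order parameters are

$$
\begin{aligned}
m&=a\alpha\langle sA\rangle, & q&=\alpha\big\langle s(1-a^2+a^2s)A^2+\delta_0sr^2\big\rangle,\\
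V&=\langle h\rangle, & Q&=\big\langle(1-a^2+a^2s)(h-V)^2+\delta_0j^2\big\rangle .
\end{aligned}\tag{2}
$$

**Theorem 1 (learning curves).** *At each fixed $\tau\in(0,\infty]$, the generalization and memorization errors converge in probability to*

$$
\mathcal E_{\rm gen}(\tau)=\frac1\pi\arccos\frac m{\sqrt q},\qquad \mathcal E_{\rm mem}(\tau)=\frac12\operatorname{erfc}\frac V{\sqrt{2Q}},
$$

*where $\mathcal E_{\rm mem}=0$ if $Q=0$. The empirical law of the margins $y^\mu f_t(x^\mu)$, $\mu\in\mathcal I$, converges weakly in probability to $\mathcal N(V,Q)$.*

At $\tau=\infty$ the theorem concerns the coefficients $(K+\lambda I)^{-1}y$. The limits of long time and high dimension may therefore be taken in either order. We define $\mathcal E_{\rm gen}(0)$ as the limit from the right.

**Theorem 2 (boundary).** *For all $\alpha$ and $\delta_0$, the curve $\mathcal E_{\rm gen}$ is strictly decreasing near $\tau=0$.*

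- *If $\beta\ge b_{\rm c}$, it is strictly decreasing on all of $[0,\infty]$.*
- *If $\beta<b_{\rm c}$, it is strictly increasing for large $\tau$. Its minimum is attained, and only at finite positive times.*

Thus early stopping helps exactly when $\mu_1>\tan\gamma_{\rm c}\,\sqrt{\mu_\star^2+\lambda}$. Without ridge, this condition reads $\gamma>\gamma_{\rm c}$.

## 4 Optimality of the critical interpolator

We next compare different kernels. Put $I_\star=\alpha\langle s/(s+b_{\rm c})\rangle$.

**Theorem 3 (optimality).** *For every admissible kernel, ridge and initialization variance, and every $\tau\in[0,\infty]$,*

$$
\mathcal E_{\rm gen}(\tau)\ge\frac1\pi\arccos\sqrt{I_\star},
$$

*with equality if and only if $\tau=\infty$ and $\beta=b_{\rm c}$. In particular, at $\lambda=0$,*

$$
\mathcal E_{\rm gen}(\infty;\gamma_{\rm c})=\inf_{\gamma,\ \tau\ge0}\mathcal E_{\rm gen}(\tau;\gamma),
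$$

*and no other angle or time attains this value.*

**The three regimes.** Without ridge, every kernel ends by interpolating, with $V=1$ and $Q=0$. For $\gamma>\gamma_{\rm c}$ it pays to stop earlier. For $\gamma<\gamma_{\rm c}$ the endpoint is the best point of its own trajectory but misses the bound. For $\gamma=\gamma_{\rm c}$, realized for instance by $\sigma(u)=u+b_{\rm c}u^2$, the endpoint attains the bound.

**Ridge beats stopping.** When $\gamma>\gamma_{\rm c}$, the choice $\lambda=\mu_1^2(b_{\rm c}-b)$ attains the bound at convergence. By Theorem 3 it is strictly better than any stopping time of the unregularized flow.

Appendices A and B prove Theorem 1. Appendix C proves Theorems 2 and 3 and covers Euclidean flow in the coefficients. Appendix D covers anisotropic inputs.

## 5 Discussion and conclusion

The phase diagram of BZ rests on a symmetry and on the shape of one function. The symmetry gives (1), and explains why the margins of the facts are Gaussian. The function is $R(s)=(s+b_{\rm c})A(s)$. Training improves the test error while $R$ is increasing in $s$, and eventually harms it if the limit of $R$ is decreasing. The optimum requires $R$ to be constant.

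The symmetry is exact only because the inputs are built from Gaussian vectors, so other input laws would need a further argument. We also do not address the empirical hypothesis of BZ about deep networks.

## A From the full kernel to a linear predictor

**Notation.** Dividing $\sigma$ by $\mu_1^2$ and multiplying $\mathbf a$ by $\mu_1^2$ leaves the predictor unchanged. We may therefore assume $\mu_1=1$ and work in reduced variables.

Limits and boundedness of random quantities are meant in probability. For $u,u'\in\mathbb R^n$, write

$$
[u,u']=u^\top u'/n,\qquad \|u\|_n^2=[u,u],\qquad u\simeq u'\ \text{ if }\ \|u-u'\|_n\to0 .
$$

For matrices, $\simeq$ and boundedness refer to the operator norm. Let $Z$ have rows $z^{\mu\top}$, and set

$$
C=ZZ^\top/d,\qquad \bar K=C+bI,\qquad \theta=w_\star/\|w_\star\|,\qquad g=Z\theta .
$$

Then $g\sim\mathcal N(0,I_n)$, and the rule label of $x^\mu$ is $\operatorname{sign}g_\mu$.

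**Two standard facts.** First, $\|C\|\to s_+$, and $n^{-1}\operatorname{Tr}\psi(C)\to\langle\psi\rangle$ for every continuous $\psi$ on $[0,\infty)$ (Marchenko and Pastur, 1967; Geman, 1980).

Second, let $\Pi$ project orthogonally onto a subspace of dimension $k\to\infty$. Let $B$ be a bounded matrix and $x$ a vector of bounded Euclidean norm. If, given these, $\hat u$ is uniform on the unit sphere of the subspace, then

$$
\hat u^\top B\hat u-k^{-1}\operatorname{Tr}(\Pi B)\to0,\qquad \hat u^\top x\to0. \tag{3}
$$

To see this, write $\hat u=\Pi\zeta/\|\Pi\zeta\|$ with $\zeta$ standard Gaussian. Then apply Chebyshev's inequality, using $\operatorname{Var}(\zeta^\top\Pi B\Pi\zeta)\le2k\|B\|^2$ and $\operatorname{Var}(\zeta^\top\Pi x)\le\|x\|^2$.

**The kernel matrix is linear up to a constant.**

**Lemma 1.** *Let $c_d=\sigma(0)+\sigma''(0)/(2d)$. For every $\alpha$, we have $K\simeq c_d\mathbf 1\mathbf 1^\top+\bar K$. Moreover, $c_d\ge0$ for large $d$.*

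*Proof.* The overlaps $x^{\mu\top}x^\nu/d$ are the entries of $DCD$, where $D=\operatorname{diag}(\sqrt d/\|z^\mu\|)\simeq I$ by a union bound. Since $\mathbb E\sum_{\mu\ne\nu}C_{\mu\nu}^6=O(1/d)$, the off-diagonal overlaps vanish uniformly, and their third-order Taylor remainders have vanishing Frobenius norm. Hence

$$
K\simeq\sigma(0)\mathbf 1\mathbf 1^\top+DCD+bI+\tfrac12\sigma''(0)\,D^2\big(d^{-1}\mathbf 1\mathbf 1^\top+N\big)D^2,
$$

where $N_{\mu\nu}=C_{\mu\nu}^2-1/d$ for $\mu\ne\nu$ and $N_{\mu\mu}=0$. It suffices to show $N\simeq0$, because the factors $D$ then multiply bounded matrices and can be dropped.

Each term in the expansion of $\mathbb E\operatorname{Tr}N^4$ is $O(d^{-4})$ by Hölder's inequality. The $O(d^3)$ terms with a repeated index are therefore negligible. For the others, Wick's formula gives

$$
d^4\,\mathbb E[N_{12}N_{23}\mid z^1,z^3]=2(z^{1\top}z^3)^2+(\|z^1\|^2-d)(\|z^3\|^2-d). \tag{4}
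$$

The right side has second moment $O(d^2)$, so $\mathbb E[N_{12}N_{23}N_{34}N_{41}]=O(d^{-6})$. Thus $\mathbb E\operatorname{Tr}N^4\to0$.

The sign of $c_d$ is in question only if $\sigma(0)=0$. In that case $0\le[\mathbf 1,K\mathbf 1]\to\alpha\sigma''(0)/2+1+b$, since $[\mathbf 1,C\mathbf 1]$ has law $\chi_d^2/d$. As $\alpha$ is arbitrary, $\sigma''(0)\ge0$. ∎

**Rotating the samples gives every overlap.** Let $\mathcal G$ be generated by $w_\star,g,\mathcal I$ and $y$. Given $\mathcal G$, we have $Z=g\theta^\top+W$, where the rows of $W$ are independent $\mathcal N(0,I-\theta\theta^\top)$ vectors, independent of $\mathbf a_0$. The law of $W$ is invariant under orthogonal maps acting on the left. Therefore

$$
\text{given }\mathcal G,\qquad OZ\overset{\rm law}{=}Z\quad\text{for every orthogonal }O\text{ with }Og=g. \tag{5}
$$

**Lemma 2.** *For continuous $\psi$ and $u,u'\in\{g,y,\mathbf a_0,\mathbf 1\}$,*

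$$
[u,\psi(C)u']=[u,u']\,\langle\psi\rangle+[u,g][u',g]\,\langle(s-1)\psi\rangle+o(1).
$$

*Proof.* Since $\theta$ is uniform and independent of $Z$, (3) gives

$$
[g,\psi(C)g]=n^{-1}\theta^\top Z^\top\psi(C)Z\theta=n^{-1}\operatorname{Tr}\big(C\psi(C)\big)+o(1)\to\langle s\psi\rangle .
$$

Next, let $u\perp g$ be determined by $\mathcal G$ and $\mathbf a_0$, with $\|u\|_n$ bounded. In the forms $[u,\psi(C)u]$ and $[u,\psi(C)g]$, replacing $Z$ by $OZ$ amounts to replacing $u$ by $O^\top u$. Take $O$ in (5) to be Haar distributed among the maps fixing $g$, independently of $Z$. Then $O^\top u$ is uniformly oriented in $g^\perp$, and (3) gives

$$
[u,\psi(C)u]=\|u\|_n^2\langle\psi\rangle+o(1),\qquad [u,\psi(C)g]\to0 .
$$

The lemma follows by polarization, after splitting each vector along $g$ and $g^\perp$ and using $\|g\|_n\to1$. ∎

By the law of large numbers, $[y,g]\to a$ and $\|\mathbf a_0\|_n^2\to\delta_0$, and all other pairs of distinct vectors in Lemma 2 are asymptotically orthogonal. Hence

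$$
\begin{gathered}
{}[y,\psi(C)y]\to\langle(1-a^2+a^2s)\psi\rangle,\qquad [g,\psi(C)y]\to a\langle s\psi\rangle,\qquad [\mathbf a_0,\psi(C)\mathbf a_0]\to\delta_0\langle\psi\rangle,\\
{}[y,\psi(C)\mathbf a_0],\ \ [g,\psi(C)\mathbf a_0],\ \ [\mathbf 1,\psi(C)y],\ \ [\mathbf 1,\psi(C)\mathbf a_0]\ \to0 .
\end{gathered}\tag{6}
$$

**The flow does not see the constant.**

**Lemma 3.** *If $\phi$ is continuous on $(0,\infty)$ and has a finite limit at infinity, then $\phi(K)u\simeq\phi(\bar K)u$ for $u\in\{y,\mathbf a_0\}$.*

*Proof.* By Lemma 1, $K\succeq(b/2)I$ with probability tending to one. Put $u_k=\bar K^{-k}u$, and let $P$ project onto $\mathbf 1^\perp$. By (6), $Pu_k\simeq u_k$. Since $\mathbf 1^\top P=0$, Lemma 1 gives

$$
KPu_k\simeq\bar KPu_k\simeq u_{k-1}.
$$

Multiplying by the bounded matrix $K^{-1}$ yields $K^{-1}u_{k-1}\simeq u_k$. By induction, $K^{-k}u\simeq\bar K^{-k}u$ for every $k$. By Weierstrass's theorem, $\phi(\kappa)$ is a uniform limit on $[b/2,\infty)$ of polynomials in $1/\kappa$, which proves the claim. ∎

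**Training and test predictions.** The solution of the flow and its linearized version are

$$
\mathbf a_\tau=A(K-bI)\,y+r(K-bI)\,\mathbf a_0,\qquad \bar{\mathbf a}=A(C)\,y+r(C)\,\mathbf a_0 .
$$

For $\tau\in(0,\infty]$, the filters $A,r,h,j$ satisfy the hypothesis of Lemma 3 as functions of $\kappa=s+b$. Therefore

$$
\mathbf a_\tau\simeq\bar{\mathbf a},\qquad K\mathbf a_\tau\simeq\bar K\bar{\mathbf a}=h(C)y+j(C)\mathbf a_0 . \tag{7}
$$

In particular, $c_d\mathbf 1\mathbf 1^\top\mathbf a_\tau\simeq K\mathbf a_\tau-\bar K\mathbf a_\tau\simeq0$.

Now draw $n$ fresh inputs from a Gaussian matrix $Z'$, and apply Lemma 1 to all $2n$ points. The block $K'$ pairing fresh inputs with training inputs satisfies $K'\simeq c_d\mathbf 1\mathbf 1^\top+Z'Z^\top/d$. The fresh predictions are thus

$$
K'\mathbf a_\tau\simeq Z'v,\qquad v=Z^\top\bar{\mathbf a}/d. \tag{8}
$$

## B Derivation of the learning curves

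**Close vectors have the same signs.** Suppose $p\simeq\tilde p$, where the coordinates of $\tilde p$ are i.i.d. with a fixed law having no atom at zero. For every $\eta>0$, the fraction of coordinates at which $p$ and $\tilde p$ differ in sign is at most

$$
n^{-1}\#\{\mu:|\tilde p_\mu|\le\eta\}+\eta^{-2}\|p-\tilde p\|_n^2 .
$$

This fraction therefore tends to zero, and we may count errors using $\tilde p$.

**Generalization error.** By (6),

$$
\theta^\top v=\frac nd[g,\bar{\mathbf a}]\to m,\qquad \|v\|^2=\frac nd[\bar{\mathbf a},C\bar{\mathbf a}]\to q .
$$

In particular $0<m^2\le q$. Splitting $v$ along $\theta$ and $\theta^\perp$ in (8) gives

$$
K'\mathbf a_\tau\simeq m\,g'+\sqrt{q-m^2}\,\zeta',
$$

where $g'=Z'\theta$ and $\zeta'$ are independent standard Gaussian vectors. A standard planar Gaussian has a uniform angle. Each coordinate on the right therefore differs in sign from that of $g'$ with probability $\pi^{-1}\arccos(m/\sqrt q)$, and the error rate on the fresh sample converges to this number.

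Given the rule and the trained predictor, that rate has variance at most $1/n$, and its mean is the generalization error. The generalization error thus has the same limit.

**Memorization error.** By (7), the training predictions satisfy $K\mathbf a_\tau\simeq Vy+e$, where

$$
e=\big(h(C)-VI\big)y+j(C)\mathbf a_0 .
$$

By (6) and the definition of $V$,

$$
\|e\|_n^2\to Q,\qquad [g,e]\to U:=a\langle s(h-V)\rangle,\qquad [y-ag,e]\to(1-a^2)\langle h-V\rangle=0 .
$$

The normalized Gram matrix of $g$ and $y-ag$ tends to $\operatorname{diag}(1,1-a^2)$. Writing $e_\perp$ for the part of $e$ orthogonal to $g$ and $y$, we get $e\simeq Ug+e_\perp$ and $\|e_\perp\|_n^2\to Q-U^2$.

Let $O$ be orthogonal and fix both $g$ and $y$. By (5), the substitution $(Z,\mathbf a_0)\mapsto(OZ,O\mathbf a_0)$ preserves the law given $\mathcal G$. It sends $e$ to $Oe$. So, given $\mathcal G$, the direction of $e_\perp$ is uniform in $\{g,y\}^\perp$. (Choose it uniformly if $e_\perp=0$.)

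Multiply this direction by an independent $\chi_{n-2}$ variable, and add an independent standard Gaussian vector in $\operatorname{span}(g,y)$. The result $\zeta$ is $\mathcal N(0,I_n)$, is independent of $\mathcal G$, and satisfies $e_\perp\simeq\|e_\perp\|_n\,\zeta$. This proves (1):

$$
K\mathbf a_\tau\simeq Vy+Ug+\sqrt{Q-U^2}\,\zeta .
$$

The tuples $(\mathbf 1_{\mu\in\mathcal I},y^\mu,g_\mu,\zeta_\mu)$ are i.i.d. Since $V>0$, the coordinates on the right have no atom at zero, even when $Q=0$. For a fact, $y^\mu$ is independent of $(g_\mu,\zeta_\mu)$, so the corresponding margin is

$$
V+y^\mu\big(Ug_\mu+\sqrt{Q-U^2}\,\zeta_\mu\big)\sim\mathcal N(V,Q).
$$

As $|\mathcal I|/n\to\varepsilon>0$, the law of large numbers gives the memorization error. Applied to bounded Lipschitz functions, it also gives the empirical law of the margins. This proves Theorem 1. ∎

## C Why one function decides the stopping regime

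Write $\int$ for integration against $\omega(ds)=\alpha s\,\rho(ds)$, whose support is $[s_-,s_+]$. Dots denote derivatives in $\tau$. Put $\Lambda=s+\beta$, so that $r=e^{-\tau\Lambda}$, and

$$
R=(s+b_{\rm c})A=\frac{s+b_{\rm c}}{s+\beta}\,(1-r).
$$

Then

$$
m=a\int A,\qquad q=a^2\int RA+\delta_0\int r^2,\qquad I_\star=\int\frac1{s+b_{\rm c}}. \tag{9}
$$

The curve $\mathcal E_{\rm gen}$ is continuous on $(0,\infty]$ and has a limit at zero. Indeed, $m/\sqrt q\to0$ if $\delta_0>0$. If $\delta_0=0$, this ratio is unchanged when $A$ is replaced by $A/\tau$, which tends to one.

**One formula gives the boundary.** The test error is a strictly increasing function of $q/m^2$. Since $\dot m>0$, the derivative of $q/m^2$ has the sign of

$$
\frac{\dot q}{2\dot m}-\frac qm=a\int Rw-\frac{\delta_0}a\left(\frac{\int\Lambda r^2}{\int\dot A}+\frac{\int r^2}{\int A}\right),\qquad w=\frac{\dot A}{\int\dot A}-\frac A{\int A}. \tag{10}
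$$

We have $\int w=0$, and $\dot A/A=\Lambda/(e^{\tau\Lambda}-1)$ is strictly decreasing in $s$. So $w$ changes sign exactly once, from positive to negative, at some point $s_1$. Whenever $R$ is strictly increasing on $[s_-,s_+]$, it follows that

$$
\int Rw=\int\big(R-R(s_1)\big)w<0,
$$

and (10) is negative. This applies at all times if $\beta\ge b_{\rm c}$, directly from the formula for $R$. It applies at small times for every $\beta$, because $\tau^{-1}\partial_sR\to1$ uniformly as $\tau\to0$.

Now let $\beta<b_{\rm c}$ and $\tau\to\infty$. Since $\dot A=r\to0$ uniformly, the $\delta_0$ term in (10) vanishes, and $A$ and $R$ converge uniformly to $A_\infty$ and $R_\infty$. The probability measure $\dot A\,d\omega/\int\dot A$ is proportional to $e^{-\tau s}d\omega$, so it concentrates at $s_-$. Hence (10) tends to

$$
a\left(R_\infty(s_-)-\frac{\int R_\infty A_\infty}{\int A_\infty}\right).
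$$

This is positive, because $R_\infty=(s+b_{\rm c})/(s+\beta)$ is strictly decreasing. The curve thus falls near zero and rises near infinity, so its minimum over $[0,\infty]$ lies at neither end. This proves Theorem 2. ∎

**The optimum requires a constant $R$.** For $\tau\in(0,\infty]$, Cauchy–Schwarz and (9) give

$$
m^2\le a^2\int\frac1{s+b_{\rm c}}\int(s+b_{\rm c})A^2\le I_\star\,q .
$$

The first inequality is an equality exactly when $R$ is constant on the support of $\omega$. At finite $\tau$, the function $R$ is entire in $s$, is positive on the support, and vanishes at $-b_{\rm c}$. It therefore cannot be constant on an interval.

At $\tau=\infty$ the second inequality is an equality, and $R_\infty$ is constant exactly when $\beta=b_{\rm c}$. Finally, $\tau=0$ is strictly worse than nearby times, by Theorem 2. This proves Theorem 3. ∎

**Euclidean flow needs no new argument.** For the flow $\dot{\mathbf a}=K\big(y-(K+\lambda I)\mathbf a\big)$, take $\tau=\mu_1^4t$ and $r=e^{-\tau\Lambda}$ with $\Lambda=(s+b)(s+\beta)$. Define $A,h,j,R$ from $r$ as before. Lemma 3 still applies to the four filters, so Theorem 1 holds.

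The rate $\Lambda$ is still positive and strictly increasing. Now $\dot A=(s+b)r$, whose normalized measure again concentrates at $s_-$, and $\tau^{-1}\partial_sR\to2s+b+b_{\rm c}>0$. With these two changes, the proofs of Theorems 2 and 3 apply as written.

## D Extension to anisotropic inputs

Let $z^\mu\sim\mathcal N(0,\Sigma)$, where $\operatorname{Tr}\Sigma=d$, the norm $\|\Sigma\|$ is bounded, and the eigenvalue law of $\Sigma$ converges. Keep $w_\star$ isotropic. The norm of $C$ remains bounded. As in BZ, the answer is expressed through the measures $\rho$ and $\nu$ defined, for continuous $\psi$, by

$$
n^{-1}\operatorname{Tr}\psi(C)\to\int\psi\,d\rho,\qquad d^{-1}\operatorname{Tr}\big[\Sigma\,\psi(Z^\top Z/d)\big]\to\int\psi\,d\nu .
$$

These deterministic limits exist (Silverstein, 1995; Rubio and Mestre, 2011). We show that Theorem 1 holds with this $\rho$ in $V$ and $Q$, and with $m$ and $q$ given by (9) for $\omega(ds)=s\,\nu(ds)$.

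**The three lemmas persist.** Let $T=\operatorname{Tr}\Sigma^2=O(d)$, and replace $1/d$ by $T/d^2$ in $c_d$ and in the centering of $N$. The right side of (4) becomes

$$
2(z^{1\top}\Sigma z^3)^2+(z^{1\top}\Sigma z^1-T)(z^{3\top}\Sigma z^3-T).
$$

All moment bounds keep their orders, so Lemma 1 holds.

Take $\theta=w_\star/\|\Sigma^{1/2}w_\star\|$. Its direction is uniform, its norm tends to one by (3), and $g=Z\theta$ is standard Gaussian. Given $\mathcal G$, we have $Z=g(\Sigma\theta)^\top+W$, where $W$ has i.i.d. centered Gaussian rows. So (5) holds. Lemmas 2 and 3 and the computation of the memorization error follow unchanged.

**The test overlaps acquire a weight.** In (8), the relevant overlaps are now $v^\top\Sigma v$ and $\theta^\top\Sigma v$. In both, the term linear in $\mathbf a_0$ is centered with conditional variance $O(1/n)$, and so vanishes.

For the first, $v^\top\Sigma v=(n/d)[\bar{\mathbf a},\tilde C\bar{\mathbf a}]$ with $\tilde C=Z\Sigma Z^\top/d$. The bounded symmetric matrix $B=\psi(C)\tilde C\psi(C)$ becomes $OBO^\top$ under $Z\mapsto OZ$. The proof of Lemma 2 therefore applies to $B$, with $\langle\psi\rangle$ and $\langle s\psi\rangle$ replaced by

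$$
\lim n^{-1}\operatorname{Tr}B=\alpha^{-1}\int\psi^2\,d\omega,\qquad \lim n^{-1}\operatorname{Tr}(CB)=\alpha^{-1}\int s\psi^2\,d\omega .
$$

Taking $\psi=A$ and $\psi=r$ gives $v^\top\Sigma v\to q$.

For the second, $\theta^\top\Sigma v=(n/d)[A(C)Z\Sigma\theta,y]+o(1)$. Under $Z\mapsto OZ$, the vector $A(C)Z\Sigma\theta$ is multiplied by $O$. By (5) and (3), it is asymptotically orthogonal to the part of $y$ in $g^\perp$. We may thus replace $y$ by $ag$, and (3) gives

$$
\theta^\top\Sigma v=\frac ad\,\theta^\top\Sigma Z^\top A(C)Z\theta+o(1)\to a\int A\,d\omega=m .
$$

**The boundary does not move.** Appendix C applies to the new $\omega$, with $s_\pm$ the extreme points of its support and $I_\star$ given by (9). Theorem 2, the bound in Theorem 3 and its attainment at $\beta=b_{\rm c}$ need only two distinct points in that support. Equality at a finite time is excluded as soon as the support contains an interval. These are the nondegeneracy conditions under which BZ state the extension. ∎
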